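# Data Reuse Can Break the Linear Convergence of FedAvg: Worst-Case Thresholds in the Interpolation Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

With a small constant step size $\eta$, Federated Averaging (FedAvg) converges linearly when the sample losses are $L$-smooth and interpolating and the expected loss satisfies the Polyak-Łojasiewicz (PL) inequality with constant $\mu$. This guarantee uses a fresh sample for every gradient. We ask how much reuse it survives, with or without a server. Let $\kappa=L/\mu$.

(i) *Replay.* Suppose a fraction $p\le 1/2$ of the gradients use samples received $D$ steps earlier. Linear convergence persists if $p\,\eta LD$ is below an absolute constant. Above another constant, and for $\eta LD$ between the orders of $\log(\text{number of gradients})$ and $\kappa$, we construct instances whose loss grows exponentially throughout the run. So using $O(1/\kappa)$ of the samples a second time can turn linear convergence into exponential divergence.

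(ii) *Fixed datasets.* Under sampling with replacement, and for runs with at most $e^{c\kappa}$ gradients, the worst-case guarantee lasts for $\Theta(1/\kappa)$ of one epoch.

The hard instances have identically distributed clients and polynomial dimension. They depend on the algorithm's parameters and the horizon.

## 1 Introduction

In federated learning, $N$ clients with data distributions $\mathcal D_k$ minimize
$$\Phi(w)=\frac1N\sum_{k=1}^N\Phi_k(w),\qquad \Phi_k(w)=\mathbb E_{z\sim\mathcal D_k}\,\ell(w;z).$$
FedAvg (McMahan et al., 2017) alternates $T$ local SGD steps with model averaging. Anonymous (n.d.), which we call the source paper, gives linear rates for its server and decentralized versions under interpolation, PL inequalities and sample-wise smoothness. No bounds on variance, gradients or heterogeneity are needed.

One statistical hypothesis remains. Assumption 4 of that paper asks for unbiased gradients, and the proofs apply it conditionally on the past. For the population loss above, this calls for fresh data at every step. Clients, however, store and revisit their data. A revisited sample has the correct distribution, but the iterate already depends on it. One can instead read $\Phi_k$ as an empirical loss, but then the PL assumption and the conclusion both concern that loss only.

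We determine how far this hypothesis can be relaxed, in terms of a *reuse index* $\Lambda$ defined in Section 2. All results assume the step-size condition (1).

- **Tolerance.** If $\Lambda$ is below an absolute constant, FedAvg converges linearly under both replay and sampling from fixed datasets (Theorem 1).
- **Divergence.** For replay at a single lag, in the range stated in Theorem 2, an index above an absolute constant allows exponential growth of the loss. No sample is used more than twice.
- **Dataset size.** For fixed datasets and runs with at most $e^{c\kappa}$ gradients, the threshold is again sharp up to constants (Theorem 3). With batch size $b$, reducing the loss by a small factor $\epsilon$ within the guaranteed time takes $\Theta\big(\frac{b\kappa^2}{\eta L}\log\frac1\epsilon\big)$ samples per client in the worst case. This is $\Omega(b\kappa^3\log\frac1\epsilon)$.

**Related Work:** Bassily et al. (2018) proved linear convergence of SGD under interpolation and PL. For federated interpolation, Qin et al. (2022) show that steps $\eta\ge2/(LT)$ can prevent convergence, and Novoselov et al. (2026) give minimax bounds for convex populations. Our failures occur at step sizes for which fresh sampling provably succeeds.

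The closest work is Vansover-Hager et al. (2025). For non-smooth convex losses, they show that SGD overfits after a second pass, or after $O(n\log n)$ draws with replacement from $n$ samples. Their construction first records the entire training set. Ours uses smooth non-convex losses and needs only a vanishing fraction of repeated draws. It does not address their question about smooth convex losses. Positive results on reuse include Agarwal et al. (2020) for convex losses and Xu et al. (2021) for least squares under PL.

Several ingredients come from earlier work.

- Hiding sample-dependent terms at well-separated codewords is due to Feldman (2016).
- Amir et al. (2021) steer an algorithm to a sample-dependent point, and Koren et al. (2022) record samples in the iterate.
- The exponential sensitivity we exploit is the one permitted by the non-convex analysis of Hardt et al. (2016).
- Theorem 1 uses virtual iterates (Mania et al., 2017; Stich & Karimireddy, 2020).

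Table 1: Comparison with earlier work.

| Work | Losses | Sampling | Outcome |
|---|---|---|---|
| Source paper | smooth, interpolating, PL | fresh | linear convergence |
| Vansover-Hager et al. | non-smooth, convex | more than one epoch | overfitting |
| Theorem 1 | smooth, interpolating, PL | small $\Lambda$ | linear convergence |
| Theorem 2 | same | single-lag replay, large $\Lambda$ | exponential growth |
| Theorem 3 | same | fixed datasets, large $\Lambda$ | exponentially long stall |

## 2 FedAvg with Reused Samples

We count local steps by $s=0,1,\dots$ and write $\bar w^s=\frac1N\sum_k w_k^s$.

1. `Initialization`: every client starts at $w^0$.
2. `Local updates`: at step $s$, client $k$ subtracts $\eta g_k^s$ from its model, where $g_k^s$ averages $\nabla\ell(w_k^s;z)$ over $b$ drawn samples.
3. `Aggregation`: after every $T$-th step, $w_k$ is replaced by $\sum_iP_{ki}w_i$. The server setting is $P=Q:=\frac1N\mathbf 1\mathbf 1^\top$.

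We consider two ways of drawing samples.

*Replay.* At step $s$, client $k$ receives independent samples $z_{k,s,1},\dots,z_{k,s,b}\sim\mathcal D_k$. For each slot $i$ it independently picks a lag $a\ge0$ with probability $p_{k,a}$ and uses $z_{k,s-a,i}$. A lag exceeding $s$ is replaced by $0$. Fresh sampling is the case $p_{k,0}=1$, and uniform lags give a sliding buffer.

*Fixed datasets.* Client $k$ holds $n_k$ independent samples from $\mathcal D_k$ and draws from them uniformly with replacement.

### 2.1 Assumptions

**Assumption 1** (Interpolation). $\ell\ge0$, and $\Phi(w^*)=0$ for some $w^*$.

**Assumption 2** (PL). $\|\nabla\Phi\|^2\ge\mu\Phi$ and $\|\nabla\Phi_k\|^2\ge\mu\Phi_k$ everywhere.

**Assumption 3** (Sample-wise smoothness). Every $\nabla\ell(\cdot;z)$ is $L$-Lipschitz. We take $\kappa=L/\mu\ge1$.

**Assumption 4** (Mixing). $P$ is symmetric and doubly stochastic, and there is an integer $\tau\ge1$ with $\|P^\tau-Q\|_\infty\le\frac12$. Here $\|\cdot\|_\infty$ is the largest absolute row sum. We put $H=T\tau$; with a server, $H=T$.

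Throughout, $c_0\le 1$ is a sufficiently small absolute constant, $C_0$ is a sufficiently large one, and
$$\eta L\le c_0\min\Big\{\frac1\kappa,\ \frac1{H\sqrt\kappa}\Big\}.\tag{1}$$
Up to a constant factor, this contains the step sizes of the source paper's server theorem when all its smoothness constants equal $L$.

**Definition 1** (Reuse index). For a run of $S$ steps,
$$\Lambda=\frac1N\sum_{k,a}p_{k,a}\min\{\eta La,\kappa\}\quad\text{(replay)},\qquad \Lambda=\frac\kappa N\sum_k\min\Big\{1,\frac{bS}{n_k}\Big\}\quad\text{(fixed datasets)}.$$

### 2.2 Convergence below the Threshold

**Theorem 1.** *Under Assumptions 1–4 and (1), in either sampling model, $\Lambda\le c_0$ implies*
$$\mathbb E\,\Phi(\bar w^S)\le(1-\eta\mu/4)^S\,\Phi(w^0).$$

In particular, $S_\epsilon:=\lceil 4\log(1/\epsilon)/(\eta\mu)\rceil$ steps then reduce the expected loss by the factor $\epsilon$.

**Proof Sketch of Theorem 1 and Challenges:** A replayed gradient is unbiased at the iterate where its sample arrived, so it resembles a delayed gradient. Its noise is correlated with the current iterate, and bounding that correlation directly loses a factor $\sqrt\kappa$. We instead charge all expected future uses of the noise to a virtual iterate on arrival. For long lags, interpolation bounds every sample gradient by $2\kappa\|\nabla\Phi\|$. This explains the cap $\kappa$ in Definition 1.

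## 3 Failure above the Threshold

Fix any $L,\mu,N,b,T,P,\eta$ satisfying Assumption 4 and (1). A *hard instance for $S$ steps* consists of a loss, one distribution shared by all clients, and a starting point. It must satisfy Assumptions 1–3, have $\Phi(w^0)>0$, and have dimension $O((NbS)^4)$.

### 3.1 Divergence under Replay

**Theorem 2.** *Let client $k$ use lag $D$ with probability $p_k\le\frac12$ and lag $0$ otherwise. Let $\bar p=\frac1N\sum_kp_k$ and $S\ge D$. Suppose*
$$C_0\log(NbS)\le\eta LD\le\kappa/C_0,\qquad \Lambda=\bar p\,\eta LD\ge C_0 .$$
*Then there is a hard instance for $S$ steps on which, with probability at least $0.9$,*
$$\Phi(\bar w^s)\ge 2^{s/D}\,\Phi(w^0)/C_0\qquad\text{for all }s\le S.$$

Taking $D=\lfloor\kappa/(C_0\eta L)\rfloor$ and comparing with Theorem 1 gives the following.

**Corollary 1.** *If the average probability of a nonzero lag is at most $c_0/\kappa$, FedAvg converges linearly whatever the lags are. For large $\kappa$, a probability $O(1/\kappa)$ at one lag $D$ allows exponential growth over any horizon $S\ge D$ with $\log(NbS)\le\kappa/(2C_0^2)$.*

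**Effect of Individual Clients:** Only $\bar p$ enters the condition. If $N\ge\kappa$, an $O(1/\kappa)$ fraction of replaying clients can cause the growth while all others use fresh data. Since all clients share one distribution, heterogeneity plays no part. The theorem also covers plain SGD, where $N=T=1$.

**Proof Sketch of Theorem 2 and Challenges:** The instance is a chain of modules, each twice the scale of its predecessor. A module has a *clock* coordinate that slides toward zero and supplies the PL inequality. On the way down, the clock opens a gate that records recent samples. It then opens a second gate that amplifies the record into a codeword. When recorded samples return, they recognize the codeword and wind up the next clock.

The main difficulty is that the map from records to codewords has a very large Lipschitz constant. We insert it at a tiny amplitude, which preserves smoothness, and let a saddle amplify the result in logarithmic time. A codeword names a negligible part of the population, so the winding force barely affects $\Phi$.

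### 3.2 Stalling on Fixed Datasets

**Theorem 3.** *Let $0<\epsilon\le1/C_0$ and $S=S_\epsilon$. In the fixed-dataset model, suppose $\kappa\ge C_0\log(NbS)$ and $\Lambda\ge C_0$. Then there is a hard instance for $S$ steps on which, with probability at least $0.9$,*
$$\Phi(\bar w^s)>\epsilon\,\Phi(w^0)\qquad\text{for all }s\le\exp\big(Nb/(2\eta L)\big).$$

**Corollary 2.** *Let $n_k=n$ for all $k$, with $\epsilon$ and $\kappa$ as in Theorem 3. If $n\ge\kappa bS_\epsilon/c_0$, then $\mathbb E\Phi(\bar w^{S_\epsilon})\le\epsilon\Phi(w^0)$ on every instance satisfying Assumptions 1–3. If $n\le\kappa bS_\epsilon/C_0$, some such instance stalls as in Theorem 3.*

**Effect of Local Updates, Topology and Batch Size:** A client draws only $bS_\epsilon$ samples, so at the threshold it completes $\Theta(1/\kappa)$ of an epoch. At the largest step allowed by (1), the threshold is of order
$$b\,\max\{\kappa^3,\ \kappa^{5/2}T\tau\}\log(1/\epsilon).$$
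Within the range of Corollary 2, a larger batch therefore needs proportionally more stored data. So do more local steps or slower mixing, once $T\tau>\sqrt\kappa$.

**Conclusion:** The fresh-sample hypothesis behind the source paper's guarantee can be weakened to a bound $\Lambda\le c_0$, and this bound cannot be improved by more than a constant factor. We do not claim that every lag distribution with a large index fails, or that these failures occur for neural networks. Lags outside the range of Theorem 2 and varying step sizes remain open.

## References

N. Agarwal, R. Anil, T. Koren, K. Talwar, C. Zhang. Stochastic optimization with laggard data pipelines. NeurIPS, 2020.

I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

Anonymous. Linear convergence of decentralized FedAvg for non-convex objectives: The interpolation regime. Manuscript, n.d.

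R. Bassily, M. Belkin, S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. ECML PKDD, 2016.

T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. arXiv:2202.13361, 2022.

H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

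T. Qin, S. R. Etesami, C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.

S. U. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.

S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

Y. Xu, Q. Qian, H. Li, R. Jin. Why does multi-epoch training help? arXiv:2105.06015, 2021.

## A Appendix

### A.1 Notation and a Useful Lemma

A bar denotes an average over clients. The letter $C$ denotes absolute constants independent of $c_0$ and $C_0$. Let $Z=\{\Phi=0\}$.

**Lemma 1.** *Take $L=1$ in (a) and (b).*

*(a) Every nonnegative $1$-smooth $f$ satisfies $\|\nabla f\|^2\le2f$ and $f(v)\le2f(w)+\|v-w\|^2$.*

*(b) For almost every $z$ and all $w$, $\|\nabla\ell(w;z)\|\le\operatorname{dist}(w,Z)\le2\kappa\|\nabla\Phi(w)\|$. The same bounds hold for $\nabla\Phi_k$.*

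*(c) If $\Pi$ is the product of the mixing matrices applied during $i$ consecutive steps, then $\|\Pi-Q\|_2\le\|\Pi-Q\|_\infty\le2^{1-\lfloor i/H\rfloor}$.*

*Proof.* (a) The first bound follows from $0\le f(w-\nabla f(w))\le f(w)-\frac12\|\nabla f(w)\|^2$. The second follows from it, smoothness and Young's inequality.

(b) Almost every sample loss vanishes on a countable dense subset of $Z$. It therefore vanishes on $Z$, and so does its gradient. This gives the first bound. By Karimi et al. (2016, Theorem 2 and its proof), a smooth function with minimum $0$ and $\|\nabla\Phi\|^2\ge\mu\Phi$ satisfies $\Phi\ge\frac\mu4\operatorname{dist}(\cdot,Z)^2$. Applying PL once more gives the second.

(c) We have $\Pi=P^r$ with $r\ge\lfloor i/T\rfloor$. Write $r=m\tau+r'$ with $0\le r'<\tau$. Then $P^r-Q=(P^\tau-Q)^m(P^{r'}-Q)$, and this matrix is symmetric. □

### A.2 Proof of Theorem 1

Rescale so that $L=1$, and let $\lambda=(1-\eta\mu/4)^{-1}$. For a random sequence $X$ define
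$$[\![X]\!]^2=\sum_{s<S}\lambda^s\,\mathbb E\|X^s\|^2 .$$
All such norms below are finite, because $\|w_k^s-w^*\|\le(1+\eta)^s\|w^0-w^*\|$. Delaying a sequence by $i$ steps multiplies its norm by at most $\lambda^{i/2}$, and $\lambda^i\le2$ when $\eta i\le\kappa$. Put
$$G=[\![\nabla\Phi(\bar w)]\!],\qquad(\Delta^s)^2=\frac1N\sum_k\|w_k^s-\bar w^s\|^2,\qquad(\Gamma^s)^2=\frac1N\sum_k\|g_k^s\|^2 .$$
By PL, $\sum_{s<S}\lambda^s\mathbb E\Phi(\bar w^s)\le\kappa G^2$.

Call a lag $a\ge1$ *short* if $\eta a\le\kappa$ and *long* otherwise, and set $t_a=\min\{\eta a,\kappa\}$. For short lags let $d_a^s=\|\bar w^s-\bar w^{s-a}\|$, taken as $0$ if $a>s$. For long lags let $d_a^s=\operatorname{dist}(\bar w^s,Z)$.

Under replay, $\mathcal F_s$ is generated by the arrivals and lags before step $s$.

For fixed datasets, $\mathcal F_s$ is generated by the indices drawn before step $s$ and the samples at those indices. Given $\mathcal F_s$, a draw hits a previously drawn index with probability at most $\min\{1,bS/n_k\}$, and otherwise its sample has law $\mathcal D_k$. We treat these two cases as a single long lag of weight $\bar p_\infty=\Lambda/\kappa$ and as lag $0$, respectively.

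In both models, $\sum_{a\ge1}\bar p_a\le1$ and $\sum_{a\ge1}\bar p_at_a=\Lambda\le c_0$.

#### A.2.1 Useful Lemmas to Prove Theorem 1

**Lemma 2.** *There are $\mathcal F_s$-measurable $\beta^s,e^s$ with $e^0=e^S=0$, and martingale differences $m^s$, such that*
$$\bar w^{s+1}-e^{s+1}=\bar w^s-e^s-\eta\big(\nabla\Phi(\bar w^s)+\beta^s+m^s\big)\tag{2}$$
*and*
$$[\![\beta]\!]\le[\![\Delta]\!]+2\sum_{a\ge1}\bar p_a[\![d_a]\!],\qquad[\![m]\!]\le[\![\Gamma]\!]+\sqrt{2\kappa}\,G,\qquad[\![e]\!]\le2c_0G,\tag{3}$$
$$[\![\Gamma]\!]^2\le C\Big([\![\Delta]\!]^2+\kappa G^2+\sum_{a\ge1}\bar p_a[\![d_a]\!]^2\Big).\tag{4}$$

*Proof.* Under replay, let
$$\xi_k^t=\frac1b\sum_i\nabla\ell(\bar w^t;z_{k,t,i})-\nabla\Phi_k(\bar w^t).$$
These vectors are centered given $\mathcal F_t$ and orthogonal in mean square over all pairs $(k,t)$. They satisfy $\mathbb E\|\xi_k^t\|^2\le2\mathbb E\Phi_k(\bar w^t)$. For fixed datasets, omit every term containing $\xi$.

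Define $\beta^s$ by
$$\mathbb E[\bar g^s\mid\mathcal F_s]=\nabla\Phi(\bar w^s)+\beta^s+\frac1N\sum_k\sum_{a\le s\text{ short}}p_{k,a}\xi_k^{s-a}.$$
Moving the evaluation points from $w_k^s$ to $\bar w^s$ costs at most $\Delta^s$. After that, lag $0$ contributes no error. A lag $a\ge1$ contributes at most $2d_a^s$, by smoothness if it is short and by Lemma 1(b) if it is long. This bounds $\beta$.

Let $\gamma_k(t,s)\in[0,1]$ be the sum of $p_{k,a}$ over short lags with $s\le t+a<S$. Set
$$e^s=\frac\eta N\sum_k\sum_{t<s}\gamma_k(t,s)\xi_k^t,\qquad m^s=\bar g^s-\mathbb E[\bar g^s\mid\mathcal F_s]+\frac1N\sum_k\gamma_k(s,s+1)\xi_k^s .$$
Substitution gives (2), and Jensen's inequality gives the bound on $m$. Using orthogonality, $\gamma_k^2\le\gamma_k$ and $\Phi_k\le N\Phi$,
$$\mathbb E\|e^s\|^2\le2\eta^2\sum_{t<s}\ \sum_{a\ge s-t\text{ short}}\bar p_a\,\mathbb E\Phi(\bar w^t).$$
Hence $[\![e]\!]^2\le4\eta\Lambda\kappa G^2\le4c_0^2G^2$.

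For (4), again move each evaluation point to $\bar w^s$.

- At lag $0$, the second moment of the gradient is at most $2\mathbb E\Phi_k(\bar w^s)$.
- At a long lag, the gradient has norm at most $d_a^s$.
- At a short lag, it is within $d_a^s$ of $\nabla\ell(\bar w^{s-a};z)$, where $z$ is independent of $\bar w^{s-a}$. The latter has second moment at most $2\mathbb E\Phi_k(\bar w^{s-a})\le4\mathbb E\Phi_k(\bar w^s)+2\mathbb E(d_a^s)^2$.

Averaging over lags, slots and clients proves (4). □

**Lemma 3.** *For small $c_0$, $[\![\beta]\!]+[\![e]\!]\le G/10$ and $\eta[\![m]\!]^2\le G^2/10$.*

*Proof.* Let $G'=G+[\![\beta]\!]+[\![\Gamma]\!]/\sqrt\kappa$, so that $[\![m]\!]\le2\sqrt\kappa\,G'$. Lemma 1(c) gives $\Delta^s\le\eta\sum_{i=1}^s2^{1-\lfloor i/H\rfloor}\Gamma^{s-i}$. Since $\lambda^H\le2$, condition (1) yields
$$[\![\Delta]\!]\le C\eta H[\![\Gamma]\!]\le Cc_0G'.$$
For a short lag, sum (2) over $a$ steps and use orthogonality of the $m^s$:
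$$[\![d_a]\!]\le C\big([\![e]\!]+\eta aG'+\eta\sqrt a\,[\![m]\!]\big)\le C(c_0+t_a)G'.$$
The last step uses $\eta\sqrt{a\kappa}\le\sqrt{c_0t_a}$. For a long lag, the same final bound follows from Lemma 1(b).

Now $\sum_{a\ge1}\bar p_a(c_0+t_a)\le2c_0$ and $c_0+t_a\le2\kappa$. So (3) and (4) give
$$[\![\beta]\!]\le Cc_0G',\qquad[\![\Gamma]\!]/\sqrt\kappa\le CG+C\sqrt{c_0}\,G'.$$
For small $c_0$ this forces $G'\le CG$. Hence $[\![\beta]\!]\le Cc_0G$ and $\eta[\![m]\!]^2\le Cc_0G^2$, and the claims follow. □

#### A.2.2 Completing the Proof of Theorem 1

Let $\tilde w^s=\bar w^s-e^s$. By (2), smoothness and $\eta\le1$,
$$\mathbb E\Phi(\tilde w^{s+1})\le\mathbb E\Big[\Phi(\tilde w^s)-\frac\eta2\|\nabla\Phi(\tilde w^s)\|^2+\frac\eta2\big(\|e^s\|+\|\beta^s\|\big)^2+\frac{\eta^2}2\|m^s\|^2\Big].$$
Apply PL to half of the gradient term, multiply by $\lambda^s$, and sum over $s<S$. Since $[\![\nabla\Phi(\tilde w)]\!]\ge0.9G$ and $e^0=e^S=0$,
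$$\lambda^{S-1}\mathbb E\Phi(\bar w^S)\le\lambda^{-1}\Phi(w^0)+\eta G^2\Big(-\frac{0.81}4+\frac1{200}+\frac1{20}\Big)\le\lambda^{-1}\Phi(w^0).\qquad\square$$

### A.3 The Hard Instance

Put $K=3NbS$, $M=K^3$, $\delta=K^{-14}$ and $\rho=10^{-2}$. The hypotheses of either lower bound imply $K,\kappa\ge C_0$. A sample is a uniformly random *label* $z\in[M]$. Let $\alpha\in[3/K,1/100]$ be a parameter.

**Scalar functions.** Let $\sigma(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Define $h,\zeta,\Psi$, all vanishing at $0$, by
$$h'(x)=\begin{cases}x&x\le1\\1&1\le x\le40\\x/40&x\ge40,\end{cases}\qquad\zeta'(t)=(1-|t|)_+,\qquad\Psi'(r)=\min\{r,\alpha,(1-r)_+\}\quad(r\ge0).$$
Thus $x^2/40\le xh'(x)\le x^2$ and $x^2/80\le h(x)\le x^2/2$.

**Codewords.** For nonempty $A\subseteq[M]$, choose unit vectors $v_A\in\mathbb R^{12M}$ with pairwise inner products at most $\frac12$. Normalized random sign vectors work with positive probability, by Hoeffding's inequality and $4^Me^{-3M/2}<1$. Put $v_\emptyset=0$.

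For a threshold $\theta\in[1/K,2/K]$, let $\chi(t)=\sigma(K^4(t-\theta))$ and define
$$\phi_\theta(u)=\sum_Av_A\prod_{i\in A}\chi(u(i))\prod_{i\notin A}\big(1-\chi(u(i))\big),\qquad B_z(y)=\sum_{A\ni z,\ |A|\le K}\sigma\big(2-4\|y-v_A\|\big).$$
At most one bump is nonzero at any $y$. Also $\|rv_A-v_{A'}\|^2\ge r^2-r+1\ge\frac34$ for distinct nonempty $A,A'$ and $r\in[0,1]$. For $1\le|A|\le K$ we therefore have:

- **(B1)** $\mathbb E_zB_z(y)\le K/M=K^{-2}$ for every $y$.
- **(B2)** $B_z$ vanishes near $0$. If $z\notin A$, it vanishes near the whole segment $[0,1]v_A$.
- **(B3)** Near the segment $[0.9,1]v_A$, $B_z$ is the constant $\mathbf 1\{z\in A\}$.

Finally, let $\pi(y)=y(3-\|y\|^2)/2$ for $\|y\|\le1$ and $\pi(y)=y/\|y\|$ otherwise.

**The loss.** Module $j\in[J]$ has a clock $x_j\in\mathbb R$, a record $u_j\in\mathbb R^M$, a register $y_j\in\mathbb R^{12M}$ and a fixed threshold $\theta_j$. Set $x_0=x_{J+1}=0$. The optimization variable is $w=(2^jx_j,\,2^j\rho u_j,\,2^j\rho y_j)_{j\le J}$, and
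$$\ell(w;z)=\sum_{j=1}^J4^j\big[\alpha h(x_j)+\rho^2\mathcal M_j+\mathcal U_j\big].$$
The *memory term* is
$$\mathcal M_j=-\alpha\underbrace{\sigma(4-x_{j-1})\sigma(x_j-25)}_{\text{write gate}}\zeta(u_j(z))-\underbrace{\sigma(x_j-18)\sigma(23-x_j)}_{\text{read gate}}\Big[\Psi(\|y_j\|)+\delta\langle\phi_{\theta_j}(u_j),\pi(y_j)\rangle\Big].$$
The *actuator* is one of
$$\mathcal U_j=4B_z(y_j)\,\sigma(x_j-1)\int_{x_{j+1}}^\infty\sigma(t+1)\sigma(35-t)\,dt,\tag{5}$$
$$\mathcal U_j=B_z(y_j)\,\sigma(x_j-1)\int_{x_j}^\infty\sigma(6-t)\,dt.\tag{6}$$
Actuator (5) winds up the next clock, and (6) brakes its own. A gradient step on $\ell(\cdot;z)$ changes $x_j$ by $-\eta4^{-j}\partial_{x_j}\ell$ and changes $(u_j,y_j)$ by $-\eta\nabla_{(u_j,y_j)}(\mathcal M_j+\rho^{-2}\mathcal U_j)$.

#### A.3.1 Useful Lemmas to Prove Theorems 2 and 3

**Lemma 4.** *Let $X^2=\sum_j4^jx_j^2$. Every $\ell(\cdot;z)$ is $L_0$-smooth for an absolute constant $L_0\ge1$, and*
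$$\ell(w;z)\ge\alpha X^2/160,\qquad\Phi(w)\le\alpha X^2,\qquad\|\nabla\Phi\|^2\ge\alpha\Phi/3600 .$$

*Proof.* The map $\phi_\theta$ is multilinear in the numbers $\chi(u(i))$ and takes values in the unit ball. Its first and second derivatives therefore have norms at most $CMK^4$ and $C(MK^4)^2=C/\delta$.

So the following are bounded, Lipschitz and have Lipschitz derivatives, all with absolute constants: $\delta\phi_\theta$, $\pi$, $\Psi(\|\cdot\|)$, $\zeta$, $B_z$, the gates, and the clock factors in (5) and (6). Also $h'$ is $1$-Lipschitz. The weight $4^j$ cancels the coordinate scaling up to an absolute factor, and each coordinate occurs in at most three summands. This proves smoothness.

Both $\mathcal M_j$ and $\mathcal U_j$ vanish, with their gradients, when $x_j\le1$. Since $|\sigma'|\le\frac32$,
$$|\mathcal M_j|\le3\alpha,\qquad|\partial_{x_j}\mathcal M_j|\le5\alpha,\qquad|\partial_{x_{j-1}}\mathcal M_j|\le\alpha.\tag{7}$$
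The derivative of $\mathcal M_j$ or $\mathcal U_j$ in a clock vanishes when that clock is outside $[-1,35]$. By (7) and (B1), the function $V_j=\mathbb E_z[\rho^2\mathcal M_j+\mathcal U_j]$ satisfies
$$|V_j|+\sum_i|x_i\partial_{x_i}V_j|\le213\rho^2\alpha+CK^{-2}\le\alpha/4.$$
For $x_j\ge1$ we have $h(x_j)\ge\frac12$ and $x_jh'(x_j)\ge1$. Together with $\mathcal U_j\ge0$, this gives
$$\ell\ge\frac\alpha2\sum_j4^jh(x_j),\qquad\Phi\le\frac{3\alpha}2\sum_j4^jh(x_j),\qquad\sum_jx_j\partial_{x_j}\Phi\ge\frac{3\alpha}4\sum_j4^jx_jh'(x_j)\ge\frac{\alpha X^2}{60}.$$
The left side of the last inequality is at most $X\|\nabla\Phi\|$. The three claims follow. □

The hard instance is $(L/L_0)\ell$. Running FedAvg on it is the same as running FedAvg on $\ell$ with step $\eta L/L_0$. **From now on $\eta$ denotes this rescaled step.** We will choose $\alpha$ so that
$$\alpha\kappa\ge3600L_0,\qquad\alpha\log K\le1/100,\qquad K\ge3Nb/(\alpha\eta).\tag{8}$$
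The last two conditions put $\alpha$ in the range required above. The first condition and Lemma 4 give Assumptions 1–3.

By (1), $\eta H\le C_0^{-1/2}$, which is as small as we wish. We measure *time* so that one step lasts $\alpha\eta\le10^{-3}$.

**Lemma 5** (Clocks). *At all times, every client's copy of $x_j$ is within $10^{-3}$ of $\bar x_j$. Apart from the actuators, a local step lowers $x_j$ at speed $h'(x_j)$, up to an error of at most $10^{-3}$. The error is zero when $x_j\le1$.*

*Proof.* By (7), the memory terms contribute speed at most $\rho^2(5+4)<10^{-3}$, and none when $x_j\le1$.

Let $\varrho_s$ be the largest deviation of a client's $x_j$ from $\bar x_j$. Each client's increment differs from the common value $-\eta\alpha h'(\bar x_j)$ by at most $\eta(C+\varrho_s)$. Lemma 1(c) gives $\varrho_s\le4\eta H(C+\max_{t<s}\varrho_t)$. Since $\varrho_0=0$, induction gives $\varrho_s\le10^{-3}$. □

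The next lemma concerns one module, started with $u=y=0$.

**Lemma 6** (Memory).

*(a) While $y=0$ at all clients, their records lie in $[0,1]^M$. The entry $\bar u(z)$ is zero until $z$ is drawn at a client whose write gate is nonzero. After $z$ is drawn with write gate $1$, we have $\bar u(z)\ge3/K$.*

*(b) Suppose that $y=0$ at all clients up to some step, called time $0$, and that at this step:*

- *$\bar x\in[23.99,24]$;*
- *$A=\{z:\bar u(z)>\theta\}$ has between $1$ and $K$ elements;*
- *$\theta$ is* good, *meaning that no entry of $\bar u$ is within $3K^{-4}$ of it.*

*Suppose also that until time $5$ no actuator moves this module's variables as long as $y\in[0,1]v_A$. Then every client has $y\in[0,1]v_A$ until time $5$. From time $5$ on, every client has $y\in[0.9,1]v_A$, for as long as all copies of the clock stay below $25$.*

*Proof.* (a) Since $\pi(0)=0$, only the write term moves $u$. A draw of $z$ adds $(\alpha\eta/b)(1-u(z))$, times the gate, to $u(z)$. With gate $1$, the new entry is at least $\alpha\eta/b$. Mixing preserves averages and the cube $[0,1]^M$. So from then on $\bar u(z)\ge\alpha\eta/(Nb)\ge3/K$.

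(b) By Lemma 5, both gates are closed during $[0,0.9]$, so the records only mix. This interval contains at least $H(1/\alpha+2)$ steps. By Lemma 1(c) and (8), every record entry is then within $2^{-1/\alpha}\le K^{-4}$ of its average.

Since $\theta$ is good, $\phi_\theta$ equals $v_A$ in a neighborhood of each record. The read term therefore does not move $u$, and further mixing preserves this situation.

A local step now maps $y=rv_A$ to $r^+v_A$, where
$$r^+=r+\eta\cdot(\text{read gate})\cdot\big[\Psi'(r)+\tfrac32\delta(1-r^2)\big].$$
This map is increasing, preserves $[0,1]$, and satisfies $r^+\ge r$. Mixing does not decrease the minimum of $r$ over clients.

During $[2.1,4.9]$ all read gates equal $1$. While $r\le\alpha$, we have $r^++\delta\ge(1+\eta)(r+\delta)$. So the minimum reaches $\alpha$ within time $2\alpha\log(1/\delta)+\alpha\eta\le0.3$. It then grows at speed at least $1$ until it reaches $0.9$, which happens before time $5$. Afterwards, by (B3), the actuator has zero gradient in $y$, so the segment $[0.9,1]v_A$ is preserved. □

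If $\bar u$ has at most $K$ nonzero entries and $\theta$ is independent of it and uniform on $[1/K,2/K]$, then
$$\Pr(\theta\text{ is not good})\le6K^{-2}.\tag{9}$$
Below we take independent uniform thresholds and prove each conclusion with probability at least $0.9$. By averaging, some fixed thresholds do equally well.

### A.4 Completing the Proof of Theorem 2

Use actuator (5), $J=\lceil S/D\rceil+2\le K$, and $\alpha=20/(\eta D)$. The lag then lasts exactly $20$ time units, and the hypotheses give (8). Start with $x_1=30$ and all other variables zero. We let the process continue for $3S$ steps.

We work on two events.

- **(E1)** The $K$ arriving labels are distinct. This fails with probability at most $K^2/M=1/K$.
- **(E2)** In every block of $\lfloor D/20\rfloor$ consecutive steps among the first $S$, at least $40Nb/\eta$ arrivals are used both on arrival and $D$ steps later.

The count in (E2) is a sum of independent indicators. Its mean is at least $Nb\bar pD/80\ge80Nb/\eta$, because $\bar p\eta D=\Lambda/L_0$. By Chernoff's bound and $1/\eta\ge\kappa\ge\log K$, (E2) fails with probability at most $Se^{-10/\eta}\le1/K$.

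Call module $j$ *ready* at step $s_j$ if the following hold, with time measured from $s_j$.

1. We have $\bar x_j\in[23.99,24]$. At every client, $y_j$ has always been $0$, later modules have always been zero, and earlier clocks are at most $1$.
2. The entry $\bar u_j(z)$ is zero unless $z$ was drawn during $[-12,0)$. It is at least $3/K$ if $z$ was drawn during $[-4,-3]$.
3. The trajectory so far does not depend on $\theta_j,\theta_{j+1},\dots$.

By Lemmas 5 and 6(a), module 1 is ready when $\bar x_1$ first falls to $24$ or below, about $6$ time units after the start.

**Claim.** Suppose module $j$ is ready at $s_j\le S$ and $\theta_j$ is good. Then module $j+1$ is ready at some $s_{j+1}\in[s_j+D,\,s_j+2D]$, and $\max\{\bar x_j,\bar x_{j+1}\}\ge1$ between these steps.

The assertions below are verified together, by induction on the steps.

*Earlier modules.* Their memory terms and actuators have zero gradient, so their clocks stay at most $1$.

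*Module $j$.* Let $A$ be the set in Lemma 6(b). By (E1) and property 2, labels in $A$ are drawn at nonnegative times only during $[8,20)$. So, by (B2), Lemma 6(b) applies. From time $5$ on, $B_z(y_j)=\mathbf 1\{z\in A\}$ by (B3).

During $[8,20)$ the clock $x_j$ exceeds $2$, where $\sigma(x_j-1)$ is constant. Thus $\mathcal U_j$ never moves $x_j$. By Lemma 5, every client has
$$|x_j-(24-t)|\le0.05\qquad(0\le t\le22).$$
The largest copy of $x_j$ keeps falling at speed at least $0.999$ while it exceeds $1$. So all copies are at most $1$ from time $24$ on. In particular, the factor $\sigma(4-x_j)$ in the next write gate is $0$ until time $19.9$ and $1$ from time $21.1$ on.

*The next clock.* Until time $19.9$ we have $u_{j+1}=0$. Since $\phi_\theta$ vanishes near $0$, also $y_{j+1}=0$, so $\mathcal U_{j+1}$ has zero gradient.

Each drawn label in $A$ raises its client's $x_{j+1}$ by $(\eta/b)\,\sigma(x_{j+1}+1)\,\sigma(35-x_{j+1})$. This equals $\eta/b$ on $[0,34]$, and all copies stay in $[0,35]$.

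By (E2) and property 2, at least $40Nb/\eta$ labels in $A$ are drawn during $[16,17]$. If $\bar x_{j+1}\le33.99$ at all these steps, the average would gain at least $40-1.01>35$, which is impossible. So $\bar x_{j+1}>33.99$ at some time in $[16,17]$.

There are no pushes from time $20$ on. Let $t'$ be the first time after $20$ with $\bar x_{j+1}\le24$. Up to $t'$,
$$\bar x_{j+1}\ge33.99-1.001(t-16)\quad(t\ge17),\qquad\bar x_{j+1}\le35-0.999(t-20)\quad(t\ge20).$$
Hence $25.9\le t'\le31.1$. Let $s_{j+1}$ be the corresponding step.

*Readiness.* During $[19.9,t']$ all copies of $x_{j+1}$ exceed $23$, so the read gate is closed. Therefore $y_{j+1}$ stays $0$, later modules stay zero, and no threshold beyond $\theta_j$ has affected a gradient. This gives properties 1 and 3.

Writing occurs only during $[19.9,t')\subset[t'-12,t')$. During $[t'-4,t'-3]$ we have $t\ge21.9$ and all copies of $x_{j+1}$ exceed $26$, so every write gate equals $1$. Lemma 6(a) gives property 2.

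Finally, $\bar x_j\ge3$ until time $20$, and $\bar x_{j+1}\ge23$ during $[20,t']$. This proves the claim.

By property 3 and (9), the chance of meeting a threshold that is not good is at most $6J/K^2\le6/K$. So with probability at least $1-8/K\ge0.9$, the claim applies throughout the run.

Put $s_0=0$. For $s_j\le s\le s_{j+1}$ we have $X(\bar w^s)^2\ge4^j$ and $s\le2D(j+1)$. Also $X(w^0)^2=3600$. Lemma 4 now gives
$$\frac{\Phi(\bar w^s)}{\Phi(w^0)}\ge\frac{4^j}{160\cdot3600}\ge\frac{2^{s/D}}{C_0}.\qquad\square$$

### A.5 Completing the Proof of Theorem 3

Use one module, actuator (6), and $\alpha=3600L_0/\kappa$. Then $S=S_\epsilon$ steps last between $14400\log(1/\epsilon)$ and $C\log(1/\epsilon)$ time units, and (8) holds. Start at $x=\epsilon^{-1/2}/4$ and $u=y=0$. By Lemma 4,
$$\bar x\ge3.5\quad\Longrightarrow\quad\frac{\Phi(\bar w)}{\Phi(w^0)}\ge\frac{3.5^2\cdot16\,\epsilon}{160}>\epsilon .$$
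It therefore suffices to keep $\bar x\ge3.5$.

*Recording.* The actuator vanishes for $x\ge6$. While $\bar x\ge24$, Lemma 5 shows that $\bar x$ falls at a speed between $\bar x/50$ and $2\bar x$. It thus stays above $27$ during the first $S'$ steps, for a deterministic $S'\ge S/C$, and it reaches $24$ before step $S$.

Up to that moment the read gate is closed, so the trajectory does not depend on $\theta$. By (9), Lemma 6(b) applies except with probability $6K^{-2}$. Its set $A$ contains every label drawn in the first $S'$ steps. Copies of the clock above $6$ only fall in local steps, so no copy returns to $25$. Hence $y$ remains in $[0.9,1]v_A$ at every client once reading is complete.

*The recorded fraction.* Consider the first $m_k=\min\{bS',\lceil n_k/100\rceil\}$ draws of client $k$. Let $R_k$ count those that repeat an earlier index. Then $\mathbb ER_k\le m_k(m_k-1)/(2n_k)\le m_k/200$. By Markov's inequality, with probability at least $0.99$,
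$$\sum_k R_k/n_k\le\tfrac12\sum_k m_k/n_k .$$
Let $f_k$ be the fraction of client $k$'s dataset whose labels lie in $A$. On this event,
$$\bar f\ge\frac1{2N}\sum_k\frac{m_k}{n_k}\ge\frac{\Lambda}{C\kappa}\ge2\alpha .$$

*The trap.* Condition on the datasets, the threshold and the history up to the end of reading, and assume the two events above. Let $Y_s$ be the fraction of the $Nb$ draws at step $s$ whose labels lie in $A$. The later $Y_s$ are independent, and
$$\mathbb E\,e^{Nb(\alpha-Y_s)}\le\exp\big(Nb\,[\alpha-(1-e^{-1})\bar f]\big)\le1.\tag{10}$$
When $\bar x^s\in[3.5,4.5]$, all copies of the clock lie in $[2,5]$. By (6) and (B3),
$$\bar x^{s+1}=\bar x^s-\eta(\alpha-Y_s).$$
Steps are shorter than $0.1$. So if $\bar x$ first falls below $3.5$ at step $s'$, there is an earlier step $s$ with $\bar x^s\ge4.4$ such that $\bar x^t\in[3.5,4.5]$ for $s\le t<s'$. Then
$$\sum_{t=s}^{s'-1}(\alpha-Y_t)\ge0.9/\eta .$$
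For each fixed $s$, (10) and the maximal inequality for nonnegative supermartingales bound the probability that such an $s'$ exists by $e^{-0.9Nb/\eta}$. A union bound over $s\le e^{Nb/(2\eta)}$ gives $e^{-0.4Nb/\eta}$.

The total failure probability is at most $6K^{-2}+0.01+e^{-0.4Nb/\eta}<0.1$. Since $L_0\ge1$, the horizon $e^{Nb/(2\eta)}$ for the rescaled step is at least the one stated in Theorem 3. □
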